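\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Polynomial-Speed Polarization on the Circle:\\ H\"older Kernels Achieve It and\\ Bi-Lipschitz Kernels Cannot}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study polar transforms generated by one fixed nonlinear kernel. For every $\delta>0$ we construct an explicit H\"older kernel of size two on the circle such that, for every memoryless source with finite conditional differential entropy, all but $O(N^\delta)$ of the $N$ successive conditional entropies exceed any fixed negative threshold. Larger continuous kernels do the same on every closed connected Riemannian manifold. On the circle, polynomial speed is possible at every H\"older exponent below one, whereas a kernel with a Lipschitz inverse leaves an $\Omega(1/\log N)$ fraction of informative indices for every source of finite nonzero conditional entropy. If the kernel is real-analytic, and the channel also has uniform output and finite Fisher information, this fraction cannot be $o((\log N)^{-1/2})$.
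\end{abstract}

\section{Introduction}
A polar transform is built from a single bijection, the \emph{kernel}, that acts on $\ell$ symbols. Applying it recursively to $N=\ell^n$ independent and identically distributed (i.i.d.) symbols $Y^N$ gives a string $U^N$ whose successive conditional entropies are, for a good kernel, mostly extremal. Ar\i kan~\cite{arikan09,arikan10} proved this for the binary kernel $(y_1,y_2)\mapsto(y_1+y_2,y_2)$. Larger kernels~\cite{ksu} and nonlinear kernels~\cite{presman,nasser} on finite alphabets followed. For polarizing linear kernels over prime fields, the unpolarized fraction is polynomially small in $N$~\cite{gx,hau,blasiok}.

Less is known for continuous alphabets~\cite{arikan21}. On the real line, the conditional laws become Gaussian under regularity assumptions~\cite{ma}. On the circle $\T=\mathbb R/\mathbb Z$, and on other connected compact abelian groups, Sriramu, Gavalakis, Kontoyiannis and Wagner~\cite{sgkw} showed that Ar\i kan's kernel leaves an $O((\log N)^{-1/12})$ fraction of informative indices. Their motivation was channel simulation for learned compression with circle-valued latent variables. They gave a source for which the fraction is $\Omega(1/\log N)$, reported simulations close to that rate, and asked whether other transforms can be faster.

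We answer this question for transforms generated by a fixed kernel. The answer depends on the regularity of the kernel.

Our main result (Theorem~\ref{thm:fast}) is that, for each $\delta>0$, an explicit H\"older homeomorphism of $\T^2$ reduces the informative fraction to
\begin{equation}
O(N^{-1+\delta})
\end{equation}
for every source of finite conditional entropy. Neither the kernel nor the set of indices that may be discarded depends on the source. No group structure is needed if larger kernels are allowed: the same rate holds on every closed connected Riemannian manifold (Theorem~\ref{thm:manifold}).

We then show that roughness is necessary on the circle. Polynomial speed is attained at every H\"older exponent $\alpha<1$, and it is impossible at $\alpha=1$ (Theorem~\ref{thm:threshold}). For real-analytic kernels of any size, and nontrivial channels with uniform output and finite Fisher information, the informative fraction cannot even be $o((\log N)^{-1/2})$ (Theorem~\ref{thm:analytic}). In particular, the $1/\log N$ behavior seen in the simulations of~\cite{sgkw} cannot persist asymptotically.

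These results concern the speed of polarization only. We do not give an efficient algorithm for computing the conditional laws under the fast kernels. Logarithms are natural unless a base is shown.

\section{Entropy Inequalities for Nonlinear Kernels}
Write $D(Y)=-h(Y)\ge0$ for the relative entropy of $Y\in\T$ from the uniform law. Speed estimates usually rest on a one-step entropy jump. Mrs.\ Gerber's lemma~\cite{wz} supplies it for bits, and the inequality of~\cite{gv} does so for prime alphabets. The analysis in~\cite{sgkw} uses~\cite[Theorem~2.10]{gksw}.

For addition on the circle, no such inequality can give a jump proportional to $D$. If $Y_1,Y_2$ are independent and uniform on an arc of length $r\le1/2$, then $D(Y_1)=\log(1/r)$, but $D(Y_1)-D(Y_1+Y_2)=1/2$. More generally, an $\alpha$-H\"older map $\phi:\T^2\to\T$ sends this pair into an arc of length $O(r^\alpha)$, so
\begin{equation}\label{eq:arc}
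D(\phi(Y_1,Y_2))\ge\alpha D(Y_1)-O(1).
\end{equation}
In the present work we construct a $(1/d)$-H\"older map $\phi$, which is the first coordinate of a measure-preserving homeomorphism, such that
\begin{equation}\label{eq:jump}
D(\phi(Y_1,Y_2))\le\frac4d\bigl(D(Y_1)+D(Y_2)\bigr)
\end{equation}
for all independent $Y_1,Y_2$. By~\eqref{eq:arc}, the constant is within a factor of $8$ of the best possible at this regularity.

Several ideas behind the construction are classical. Inequality~\eqref{eq:jump} is a continuous counterpart of the two-source extractors of Chor and Goldreich~\cite{cg}, and we follow them in bounding bilinear character sums. Fourier decay as a measure of the roughness of a path appears in~\cite{catellier}. Shannon~\cite{shannon} used space-filling maps to trade dimension for precision, and our shears are the additive coupling layers of~\cite{nice}. The passage from norm inequalities to entropy inequalities, and their tensorization, go back to~\cite{ag,cce}. Bounding the Fisher information of a marginal with a test vector field, as we do in a variant form for Theorem~\ref{thm:analytic}, is due to Ball, Barthe and Naor~\cite{bbn}.

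\section{Main Results}
Give $\T^\ell$ Lebesgue measure and the maximum metric. A \emph{kernel of size} $\ell\ge2$ is a measure-preserving homeomorphism $\Phi$ of $\T^\ell$. Its transform of length $1$ is the identity. To transform $\ell N$ symbols, split them into $\ell$ consecutive blocks and transform each block. Then apply $\Phi$ to the $i$-th outputs of the $\ell$ blocks to obtain $U_{(i-1)\ell+1},\dots,U_{i\ell}$. For Ar\i kan's kernel this is the transform studied in~\cite{sgkw}.

Let $(X^N,Y^N)$ consist of $N=\ell^n$ i.i.d.\ copies of $(X,Y)$, where $Y\in\T$ and $X$ takes values in a standard Borel space. Write $D(\cdot|\cdot)=-h(\cdot|\cdot)$. Our standing assumption is
\begin{equation}\label{eq:standing}
0<I_0:=D(Y|X)<\infty .
\end{equation}
The \emph{informative fraction} is
\begin{equation}
\nu_n(\epsilon)=\frac{|\{i:D(U_i|U^{i-1},X^N)\ge\epsilon\}|}{N}.
\end{equation}

For an integer $d\ge9$, let $G:[0,1]\to[0,1]^d$ be Peano's curve, which is recalled in Section~\ref{s:fast}. With $|\cdot|$ the Euclidean norm, put
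\begin{align}
\psi(y)&=50d\,|G(y)|^2 \bmod 1,\\
\phi(y_1,y_2)&=y_1+\psi(y_1+y_2),\\
\Phi_d(y_1,y_2)&=\bigl(\phi(y_1,y_2),\,y_1+y_2\bigr).
\end{align}

\begin{theorem}\label{thm:fast}
The map $\Phi_d$ is a kernel, and both it and its inverse are $(1/d)$-H\"older. For every source satisfying~\eqref{eq:standing} and every index $i$,
\begin{equation}\label{eq:pointwise}
D(U_i|U^{i-1},X^N)\le(4/d)^{z(i)}\,NI_0,
\end{equation}
where $z(i)$ is the number of zeros among the $n$ binary digits of $i-1$. For each $\delta>0$ there is a $d$, depending only on $\delta$, such that
\begin{equation}\label{eq:fast}
N\nu_n(\epsilon)\le(NI_0/\epsilon)^{\delta}
\end{equation}
for all such sources, all $n$, and all $0<\epsilon\le I_0$.
\end{theorem}

The definitions above apply equally to a Riemannian manifold with its normalized volume.

\begin{theorem}\label{thm:manifold}
Let $\mathcal Y$ be a compact connected Riemannian manifold of positive dimension without boundary, and let $\delta>0$. There is a kernel on $\mathcal Y$, of size depending only on $\delta$, for which~\eqref{eq:fast} holds for all $\mathcal Y$-valued sources satisfying~\eqref{eq:standing}, all $n$, and all $0<\epsilon\le I_0$.
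\end{theorem}

The remaining results concern the circle.

\begin{theorem}\label{thm:threshold}
(a) For each $0<\alpha<1$ there are $\gamma>0$ and a kernel $\Phi$ of size three, with $\Phi$ and $\Phi^{-1}$ both $\alpha$-H\"older, such that
\begin{equation}
\nu_n(\epsilon)\le\sqrt{I_0/\epsilon}\;N^{-\gamma}
\end{equation}
for all sources satisfying~\eqref{eq:standing}, all $n$, and all $\epsilon>0$.

(b) Let $\Phi$ be any kernel of size $\ell$ whose inverse is $\alpha$-H\"older, $0<\alpha\le1$. For every source satisfying~\eqref{eq:standing} and every $0<\epsilon<I_0$, there is $c>0$ such that, for all $n\ge1$,
\begin{equation}
\nu_n(\epsilon)\ge
\begin{cases}
c\,N^{-\log_\ell(1/\alpha)},&\alpha<1,\\
c/\log N,&\alpha=1.
\end{cases}
\end{equation}
\end{theorem}

We say that the channel has \emph{finite Fisher information} if the conditional density $f(y|x)$ is absolutely continuous in $y\in\T$ and $E[(\partial_y\log f(Y|X))^2]<\infty$.

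\begin{theorem}\label{thm:analytic}
Let $\Phi$ be a real-analytic kernel of any size. Suppose that~\eqref{eq:standing} holds, that $Y$ is marginally uniform, and that the channel has finite Fisher information. For every $0<\epsilon<I_0$ there is $c>0$ such that
\begin{equation}
\frac1n\sum_{k=0}^{n-1}\nu_k(\epsilon)\ge\frac{c}{\sqrt n},\qquad n\ge1 .
\end{equation}
In particular, $\limsup_{n\to\infty}\nu_n(\epsilon)\sqrt{\log N}>0$.
\end{theorem}

\section{Proofs}
We use three standard facts. First, $D$ obeys the chain rule, with nonnegative terms. Second, conditioning cannot decrease $D$. Third, a measure-preserving map, which may depend on the conditioning variables, cannot increase $D$, and preserves it if the map is bijective.

\begin{definition}[One step of the transform]
Let $W$ be a channel with input-output pair $(Z,Y)$, and write $D(W)=D(Y|Z)$. Take $\ell$ independent copies of the pair and let $U^\ell=\Phi(Y^\ell)$. The channel $W_j$ has input $(Z^\ell,U^{j-1})$ and output $U_j$.
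\end{definition}

The chain rule gives
\begin{equation}\label{eq:conserve}
D(W_1)+\dots+D(W_\ell)=\ell D(W).
\end{equation}
Iterating from $(X,Y)$ produces a tree of channels $W_b$, $b\in\{1,\dots,\ell\}^n$. If $b$ is the $i$-th word in lexicographic order, then $D(W_b)=D(U_i|U^{i-1},X^N)$. Let $I_n$ be the value of $D(W_b)$ at depth $n$ along a uniformly random path. By~\eqref{eq:conserve}, $(I_n)$ is a nonnegative martingale, and $\nu_n(\epsilon)=\Pr(I_n\ge\epsilon)$.

Our upper bounds use fractional moments, as in~\cite{gx,hau}. Suppose that $\sum_jD(W_j)^s\le\theta D(W)^s$ whenever $D(W)<\infty$. Induction and Markov's inequality then give
\begin{equation}\label{eq:moment}
N\nu_n(\epsilon)\le\theta^n(I_0/\epsilon)^s .
\end{equation}
In particular,~\eqref{eq:fast} follows if $s=\delta/2$ and $\theta\le\ell^{2s}$.

\subsection{Proof of Theorem~\ref{thm:fast}}\label{s:fast}
Let $y$ have ternary digits $t_1,t_2,\dots$. The ternary digits of $G_j(y)$ are the $t_k$ with $k\equiv j\pmod d$, taken in order, with one modification: $t_k$ is replaced by $2-t_k$ when the sum of the $t_{k'}$ with $k'<k$ and $k'\not\equiv j\pmod d$ is odd. The curve $G$ is well defined, $(1/d)$-H\"older and measure-preserving~\cite{milne}.

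Since $G(0)=0$ and $G(1)=(1,\dots,1)$, the function $\psi$ is $(1/d)$-H\"older on $\T$. The map $\Phi_d$ is a composition of two shears, so it preserves measure. Its inverse is given by $y_1=u_1-\psi(u_2)$ and $y_2=u_2-y_1$, and is also $(1/d)$-H\"older.

Applying Lemma~\ref{lem:jump} below conditionally on $(Z_1,Z_2)$ gives $D(W_1)\le(8/d)D(W)$. Also $D(W_2)\le2D(W)$ by~\eqref{eq:conserve}. Iteration proves~\eqref{eq:pointwise}. For $s=\delta/2$ and large $d$ we have $(8/d)^s+2^s\le2^{2s}$, so~\eqref{eq:moment} proves~\eqref{eq:fast}. \hfill$\Box$

\begin{remark}{\em
Let $\mathcal F=\{i:(4/d)^{z(i)}\le N^{-3}\}$. For every $s>0$, at most $N^{3s}(1+(4/d)^s)^n$ indices lie outside $\mathcal F$. For $s=\delta/4$ and large $d$ this is at most $N^\delta$. By~\eqref{eq:pointwise} and the chain rule,
\begin{equation}
D(U_{\mathcal F}|X^N)\le I_0/N .
\end{equation}
Thus one set of at least $N-N^\delta$ outputs is asymptotically jointly uniform and independent of $X^N$, for every source satisfying~\eqref{eq:standing}.
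}\end{remark}

Write $e(x)=\exp(2\pi\mathrm{i}x)$.

\begin{lemma}\label{lem:fourier}
For all integers $k\ne0$ and $m$,
\begin{equation}
\left|\int_0^1e(k\psi(y)+my)\,dy\right|\le\varepsilon_k:=\left(\frac{1.44}{d|k|}\right)^{d/4}.
\end{equation}
\end{lemma}
\begin{proof}
Let $r$ be the largest integer with $9^r\le100d|k|$. Put $\omega=100dk/9^r$, so that $|\omega|\ge1$, and put $R=3^{dr}$. Fixing the first $dr$ digits in the definition of $G$ shows that
\begin{equation}
G\Bigl(\frac{a+s}{R}\Bigr)=3^{-r}\bigl(z_a+\sigma_aG(s)\bigr)
\end{equation}
for integers $0\le a<R$ and $s\in[0,1]$. Here the $z_a\in\mathbb Z^d$ are distinct, and $\sigma_a$ is one of the $2^d$ maps of the cube that replace some coordinates $x_j$ by $1-x_j$.

Expand the square in $\psi$ and group the terms by $\sigma_a$. The integral becomes
\begin{equation}
\frac1R\sum_\sigma\int_0^1 v_\sigma(s)\sum_{a:\sigma_a=\sigma}u_a\,e\bigl(\omega\langle z_a,\sigma G(s)\rangle\bigr)\,ds,
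\end{equation}
with $|u_a|=|v_\sigma(s)|=1$. Let $R_\sigma$ be the number of terms in the inner sum. As a function of $x=\sigma G(s)$, which is uniform on the unit cube, this sum has period $1/|\omega|$ in each coordinate. Covering the unit cube by period cells and using orthogonality bounds its mean square by
\begin{equation}
(\lceil|\omega|\rceil/|\omega|)^dR_\sigma\le2^dR_\sigma .
\end{equation}
By the Cauchy--Schwarz inequality, the integral has modulus at most
\begin{equation}
\frac1R\sum_\sigma\sqrt{2^dR_\sigma}\le\frac{2^d}{\sqrt R}=\Bigl(\frac{16}{9^r}\Bigr)^{d/4}.
\end{equation}
Since $9^r>100d|k|/9$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:jump}
Inequality~\eqref{eq:jump} holds for all independent $Y_1,Y_2\in\T$.
\end{lemma}
\begin{proof}
For $k\in\mathbb Z$ let
\begin{equation}
B_k(F_1,F_2)=\iint F_1(y_1)F_2(y_2)\,e(k\phi(y_1,y_2))\,dy_1dy_2 .
\end{equation}
This is the integral of $e(k\psi)$ against the convolution of $F_1(y)e(ky)$ with $F_2$. For $k\ne0$, Parseval's identity and Lemma~\ref{lem:fourier} therefore give $|B_k|\le\varepsilon_k\|F_1\|_2\|F_2\|_2$. Trivially $|B_k|\le\|F_1\|_1\|F_2\|_1$. With $p=d/(d-2)$, Riesz--Thorin interpolation yields
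\begin{equation}\label{eq:interp}
|B_k(F_1,F_2)|\le\frac{1.44}{d|k|}\|F_1\|_p\|F_2\|_p .
\end{equation}

Let $F_j\ge0$ have mean $a_j$. We use the convexity inequality
\begin{equation}\label{eq:rx}
(p-1)\|F_j-a_j\|_p^2\le\|F_j\|_p^2-a_j^2,
\end{equation}
which holds on any probability space for $1<p\le2$~\cite{rx}. Since $\phi$ preserves measure, $B_k(1,1)=0$ for $k\ne0$, and so
\begin{equation}
B_k(F_1,F_2)=B_k(F_1-a_1,F_2)+a_1B_k(1,F_2-a_2).
\end{equation}
Moreover, $2\sum_{k\ne0}(1.44/(dk))^2<14/d^2<p-1$. Hence~\eqref{eq:interp} and~\eqref{eq:rx} give
\begin{align}
&\sum_{k\ne0}|B_k(F_1,F_2)|^2\nonumber\\
&\quad\le(\|F_1\|_p^2-a_1^2)\|F_2\|_p^2+a_1^2(\|F_2\|_p^2-a_2^2)\nonumber\\
&\quad=\|F_1\|_p^2\|F_2\|_p^2-|B_0(F_1,F_2)|^2 .
\end{align}
The $B_k$ are the Fourier coefficients of the image of $F_1F_2\,dy_1dy_2$ under $\phi$. This image thus has a density of $L^2$ norm at most $\|F_1\|_p\|F_2\|_p$. Consequently, for $F_3\ge0$,
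\begin{equation}\label{eq:tri}
\iint F_1(y_1)F_2(y_2)F_3(\phi)\le\|F_1\|_p\|F_2\|_p\|F_3\|_2 .
\end{equation}

We may assume that $D(Y_1)$ and $D(Y_2)$ are finite. Then so is $D(U)$, where $U=\phi(Y_1,Y_2)$. Let $f_1,f_2,f_3$ be the densities of $Y_1,Y_2,U$. Take $F_1=f_1^{1/p}$, $F_2=f_2^{1/p}$ and $F_3=f_3^{1/2}$ in~\eqref{eq:tri}. This gives
\begin{equation}
E\bigl[f_1(Y_1)^{-2/d}f_2(Y_2)^{-2/d}f_3(U)^{1/2}\bigr]\le1 .
\end{equation}
Taking logarithms and applying Jensen's inequality, we obtain $\frac12D(U)\le\frac2d(D(Y_1)+D(Y_2))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:manifold}}
Let $\mu$ be the normalized volume and fix $0<\eta<1$.

\paragraph{A substitute for translations}
Choose finitely many smooth divergence-free vector fields that span every tangent space. In dimension one, the unit field will do. In higher dimensions, such fields can be constructed in volume-preserving charts, with compact support and any prescribed value at a point.

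Compose their flows, run for independent times that are uniform on $[-a,a]$. For small $a$, the map from the times to the endpoint is a submersion, uniformly in the starting point $y$. The endpoint therefore has a density that is bounded above, and bounded below on a ball of fixed radius around $y$, uniformly in $y$.

This Markov chain preserves $\mu$. By connectedness, some iterate has a transition density that is bounded below everywhere. Doeblin's theorem gives convergence to $\mu$ in total variation, uniformly in $y$. Since the one-step density is bounded, the iterated densities converge uniformly to $1$.

Take a high iterate, and parametrize its cube of flow times by $\T$, using the tent map followed by a Peano curve. We obtain a continuous family $(T_t)_{t\in\T}$ of volume-preserving diffeomorphisms such that, for uniform $t$, the density $k(y,\cdot)$ of $T_ty$ satisfies $|k-1|\le\eta$.

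Let $(\tau,Y)$ be any pair in $\T\times\mathcal Y$ with $D(\tau,Y)<\infty$, and let $U=T_\tau Y$. We claim that
\begin{equation}\label{eq:translate}
D(U)\le D(\tau|Y)+\eta\bigl(D(Y)+D(U)\bigr).
\end{equation}
Let $q(u)=\int k(y,u)f_Y(y)\,d\mu(y)$. By data processing, the relative entropy of $f_U$ from $q$ is at most $D(\tau|Y)$. Invariance of $\mu$ gives $\|q-1\|_\infty\le\eta\|f_Y-1\|_1$. Hence
\begin{align}
E[\log q(U)]&\le\int(q-1)(f_U-1)\,d\mu\nonumber\\
&\le\eta\|f_Y-1\|_1\|f_U-1\|_1 ,
\end{align}
and Pinsker's inequality proves~\eqref{eq:translate}.

\paragraph{The kernel}
Composing a Morse function with its own distribution function gives a continuous measure-preserving map $\chi:\mathcal Y\to\T$. For $i\le\ell-2$ set
\begin{equation}
\tau_i=\phi(\chi(Y_{i+1}),\chi(Y_{i+2})),\qquad U_i=T_{\tau_i}Y_i ,
\end{equation}
and let $U_{\ell-1}=Y_{\ell-1}$ and $U_\ell=Y_\ell$. This map can be inverted from the last coordinate to the first, and it preserves measure by Fubini's theorem. It is therefore a kernel.

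For the same reasons, $Y^\ell\mapsto(U^{i-1},Y_i,\dots,Y_\ell)$ is a measure-preserving bijection. Fix $i\le\ell-2$ and let $S=(Z^\ell,U^{i-1})$. By the chain rule, each of
\[
D(Y_i|S),\qquad D(U_i|S),\qquad D(Y_{i+1},Y_{i+2}|S,Y_i)
\]
is at most $\ell D(W)$. Since $U^{i-1}$ depends only on $Y^{i+1}$, the variables $Y_{i+1}$ and $Y_{i+2}$ are independent given $(S,Y_i)$. Lemma~\ref{lem:jump} gives $D(\tau_i|S,Y_i)\le4\ell D(W)/d$. Applying~\eqref{eq:translate} conditionally on $S$, we get
\begin{equation}
D(W_i)\le(4/d+2\eta)\,\ell D(W).
\end{equation}
Thus~\eqref{eq:moment} holds with $\theta=\ell^s\bigl(2+\ell(4/d+2\eta)^s\bigr)$. Take $s=\delta/2$ and choose $\ell\ge3$ with $\ell^s\ge3$. For large $d$ and small $\eta$ we have $\theta\le\ell^{2s}$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:threshold}}
\paragraph{Achievability}
Take $g_1,g_2$ and $c$ from Lemma~\ref{lem:zigzag} below, and let
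\begin{equation}
\Phi(y_1,y_2,y_3)=\bigl(y_1+g_1(y_2)+g_2(y_3),\,y_2,\,y_3\bigr).
\end{equation}
This shear has the required regularity. Conditioning on two of the three summands gives
\begin{equation}
D(W_1)\le\min_{j=1,2}D(g_j(Y)|Z)\le(1-c/2)D(W).
\end{equation}
By~\eqref{eq:conserve} and the strict concavity of the square root,~\eqref{eq:moment} holds with $s=1/2$ and some $\theta<3$ that depends only on $c$. This proves (a), with $\gamma=\log_3(3/\theta)$.

\paragraph{Converse}
Consider the infimum of $D(Y'|X)$ over all $Y'$ that lie within distance $r$ of $Y$ almost surely. As $r\to0$, the conditional laws of such $Y'$ converge weakly to those of $Y$. By lower semicontinuity of relative entropy and Fatou's lemma, the infimum tends to $I_0$. Fix $r\in(0,1)$ for which it is at least $(I_0+\epsilon)/2$.

Let $B\ge1$ be a H\"older constant for $\Phi^{-1}$. Put $t_0=\log(1/r)$ and $t_{k+1}=(t_k+\log B)/\alpha$. Let $U_i'=U_i+\zeta_i$, where the $\zeta_i$ are uniform on $[0,e^{-t_n}]$ and independent of each other and of the source. Let $Y'^N$ be the inverse transform of $U'^N$. Passing through the $n$ layers shows that each $Y_j'$ is within distance $r$ of $Y_j$. Hence
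\begin{equation}
D(U'^N|X^N)\ge\sum_jD(Y_j'|X_j)\ge N(I_0+\epsilon)/2 .
\end{equation}
On the other hand, conditioning on $(U^{i-1},\zeta^{i-1})$, and then on either $\zeta_i$ or $U_i$, gives
\begin{equation}
D(U_i'|U'^{i-1},X^N)\le\min\{D(U_i|U^{i-1},X^N),\,t_n\}.
\end{equation}
Summing over $i$ yields $(I_0+\epsilon)/2\le\epsilon+t_n\nu_n(\epsilon)$. Finally, $t_n=O(\alpha^{-n})$ if $\alpha<1$, and $t_n=O(n)$ if $\alpha=1$. This proves (b). \hfill$\Box$

\begin{lemma}\label{lem:zigzag}
For each $0<\alpha<1$ there are $c>0$ and $\alpha$-H\"older maps $g_1,g_2:\T\to\T$ such that, for every $Y$ with $D(Y)<\infty$,
\begin{equation}
D(g_1(Y))+D(g_2(Y))\le(2-c)D(Y).
\end{equation}
\end{lemma}
\begin{proof}
Choose $m\ge2$, not divisible by $3$, with $\log m\ge\alpha\log(3m)$. We use two sign sequences $(\sigma_a)_{0\le a<3m}$. The first consists of $m$ plus signs, then $m$ minus signs, then $m$ plus signs. The second is $(+,-,+)$ repeated $m$ times.

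For either sequence let $h_a=\sum_{a'<a}\sigma_{a'}$. The contraction principle gives a unique continuous $g:[0,1]\to[0,1]$ with $g(0)=0$, $g(1)=1$ and
\begin{equation}
g\Bigl(\frac{a+s}{3m}\Bigr)=\frac{h_a+\sigma_ag(s)}{m},\qquad s\in[0,1].
\end{equation}
Its oscillation on a $(3m)$-adic interval of generation $k$ is $m^{-k}$. So it defines an $\alpha$-H\"older map of $\T$.

The function $\beta(a)=\min\{h_a,h_{a+1}\}$ takes each value in $\{0,\dots,m-1\}$ three times. Let $y$ have base-$3m$ digits $a_1,a_2,\dots$. The $k$-th base-$m$ digit of $g(y)$ is $\beta(a_k)$ or $m-1-\beta(a_k)$, according to the sign of $\sigma_{a_1}\cdots\sigma_{a_{k-1}}$. In particular, $g$ preserves measure. Denote the two pairs $(g,\beta)$ by $(g_1,\beta_1)$ and $(g_2,\beta_2)$.

For digits, let $D$ again denote relative entropy from the uniform law. If $Y$ has digits $a_k$, the chain rule gives $D(Y)=\sum_kD(a_k|a^{k-1})$ and
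\begin{equation}
D(g_j(Y))\le\sum_kD(\beta_j(a_k)|a^{k-1}).
\end{equation}
It therefore suffices to prove, for a single digit $a$ with arbitrary law $P$, that
\begin{equation}\label{eq:digit}
D(\beta_1(a))+D(\beta_2(a))\le(2-c)D(a).
\end{equation}

Let $P_j$ be the average of $P$ over the fibers of $\beta_j$. Then $D(a)-D(\beta_j(a))$ is the relative entropy of $P$ from $P_j$, which is at least $\frac12\|P-P_j\|_1^2$.

The linear map $P\mapsto(P-P_1,P-P_2)$ annihilates only constant vectors. Indeed, $\beta_2(a)=\lfloor a/3\rfloor$, and $\beta_1(x)=\beta_1(2m+x)=x$ for $0\le x<m$. Since $3\nmid m$, for each $x\le m-2$ one of the pairs $\{x,x+1\}$ and $\{2m+x,2m+x+1\}$ lies in a fiber of $\beta_2$. So a vector that is constant on all fibers of both maps takes equal values on consecutive fibers of $\beta_1$.

By equivalence of norms, $\sum_j\|P-P_j\|_1^2\ge c'\|P-u\|_2^2$ for some $c'>0$, where $u$ is the uniform law. Since $D(a)\le3m\|P-u\|_2^2$, inequality~\eqref{eq:digit} follows.
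\end{proof}

\subsection{Proof of Theorem~\ref{thm:analytic}}
We attach a local length scale $e^{-L}$ to each output, and show that its information is at most about $E[L]$. We then show that $L$ grows no faster than a random walk. The constants $C$ below depend only on the kernel and the source.

\paragraph{The Jacobian}
Let $A(y)$ be the Jacobian matrix of $\Phi$. Since $|\det A|=1$, both $A$ and $A^{-1}$ are bounded. For $S\subset\{1,\dots,\ell\}$, let $M_S$ be the minor of $A$ with rows $1,\dots,|S|$ and columns $S$, and let $M_\emptyset=1$. Let $\mathcal B$ be the family of sets $S$ with $M_S\not\equiv0$. If $S$ is the only member of $\mathcal B$ of its size, then the first $|S|$ rows of $A$ span the coordinate subspace $\mathbb R^S$ at every point. In that case all larger members of $\mathcal B$ contain $S$.

Suppose first that $\mathcal B$ has just one member of each size. After a permutation of the inputs, $A$ and $A^{-1}$ are lower triangular everywhere. Then $Y^j\mapsto U^j$ is a measure-preserving bijection for every $j\le\ell$. Hence $D(W_j)=D(W)$ for all $j$, and $\nu_n(\epsilon)=1$.

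Otherwise, let $i_*$ be the least size that occurs more than once. Then $\mathcal B$ has a unique member $S_0$ of size $i_*-1$, and two distinct members $S_0\cup\{j_1\}$ and $S_0\cup\{j_2\}$. Put
\begin{equation}
\Delta=c_0\prod_{S\in\mathcal B}|M_S|,\qquad K=\log(1/\Delta),
\end{equation}
with $c_0>0$ so small that $\Delta\|A\|\le1$. Then $K\ge0$. Where $\Delta>0$ we have, for $S\in\mathcal B$,
\begin{equation}\label{eq:minors}
|M_S|\ge\frac{\Delta}{C},\qquad \bigl|\nabla\log|M_S|\bigr|+|\nabla K|\le\frac C\Delta .
\end{equation}
Also $K\in L^2(\T^\ell)$. Indeed, by the Weierstrass preparation theorem, each $M_S$ with $S\in\mathcal B$ is locally a nonvanishing function times a monic polynomial in one suitably chosen coordinate $x$. Each factor contributes $\log|x-z|$, which is locally square integrable, uniformly for bounded complex $z$.

\paragraph{The scales}
For every word $b$ of length $n$ we define a smooth function $\lambda_b>0$ on an open set $\Omega_b\subset\T^N$ of full measure. At the root, $\Omega=\T$ and $\lambda=1$.

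Given $\lambda_b$, take $\ell$ blocks of length $N$. Let $y_j$ be the output with index $b$ of block $j$, and let $\lambda_j$ be the value of $\lambda_b$ on that block. The set $\Omega_{bi}$ consists of the points where every block lies in $\Omega_b$ and $\Delta=\Delta(y_1,\dots,y_\ell)>0$. There we put
\begin{equation}\label{eq:RQ}
\tilde\lambda_j=\frac1{\lambda_j^{-1}+\Delta^{-1}},\qquad A(y)\diag(\tilde\lambda)=RQ,
\end{equation}
where $Q=(q_{ij})$ is orthogonal and $R$ is lower triangular with positive diagonal. Define $\lambda_{bi}=R_{ii}$. Since $\tilde\lambda_j\le\Delta$, we have $\lambda_{bi}\le1$. By the Cauchy--Binet formula,
\begin{equation}\label{eq:CB}
(R_{11}\cdots R_{ii})^2=\sum_{|S|=i}M_S^2\prod_{j\in S}\tilde\lambda_j^2 .
\end{equation}
Set
\begin{gather}
L_b=-\log\lambda_b(Y^N)\ge0,\\
m_b=E[L_b],\qquad \Theta_b=2E[L_b^2]-m_b^2\ge m_b^2 .
\end{gather}

\paragraph{The stopping argument}
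Let $\tau=\inf\{k:I_k<\epsilon\}$, and put
\begin{equation}
r_k=\Pr(\tau>k),\qquad s_n=\sum_{k<n}r_k=E[n\wedge\tau].
\end{equation}
For $n\ge1$ we have $s_n\ge\max\{1,nr_n\}$. Optional stopping gives
\begin{equation}
I_0-\epsilon\le E[I_n\mathbb I\{\tau>n\}],
\end{equation}
and in particular $r_n>0$.

Let $\Theta_n$ be the value of $\Theta_b$ at depth $n$ of the random path. By Lemma~\ref{lem:potential} below, $\Theta_n-Cn$ is a supermartingale that starts at $0$. Hence $E[\Theta_n\mathbb I\{\tau>n\}]\le Cs_n$. Lemma~\ref{lem:info} below, with the Cauchy--Schwarz and Jensen inequalities, now gives
\begin{align}
I_0-\epsilon&\le\sqrt{Cr_ns_n}+2r_n+r_n\log(1+Cn^2/r_n)\nonumber\\
&\le\sqrt{Cr_ns_n}+Cr_n\sqrt n+\sqrt{r_n}\nonumber\\
&\le C\sqrt{r_ns_n}.
\end{align}
Thus $r_ns_n\ge c>0$. It follows that $s_{n+1}^2\ge s_n^2+2c$, and so $s_n\ge c'\sqrt n$. Since $\nu_k(\epsilon)\ge r_k$, the theorem follows. \hfill$\Box$

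\smallskip
In the next lemma, a large spread of $L_b$ allows $E[L_b^2]$ to grow by an amount linear in the spread. It also separates the means of the children, and that effect is quadratic.

\begin{lemma}\label{lem:potential}
For every word $b$, we have $\frac1\ell\sum_i\Theta_{bi}\le\Theta_b+C$.
\end{lemma}
\begin{proof}
In the notation of~\eqref{eq:RQ}, the variables $L_j=-\log\lambda_j$ are i.i.d.\ copies of $L_b$. Since $Y$ is uniform, $(y_1,\dots,y_\ell)$ is uniform, so $E[K^2]\le C$. Put $g=E|L_1-L_2|$. The variables $\tilde L_j=-\log\tilde\lambda_j=\log(e^{L_j}+e^K)$ satisfy
\begin{gather}
L_j\le\tilde L_j\le L_j+K+1,\label{eq:floor1}\\
|\tilde L_j-\tilde L_k|\le|L_j-L_k|,\\
\tilde L_j^2\le L_j^2+C(1+K^2).
\end{gather}
The last bound follows from~\eqref{eq:floor1} if $L_j\le2K$, and from $\tilde L_j\le L_j+e^{-L_j/2}$ otherwise.

Since $A^{\pm1}$ are bounded and $|\det A|=1$, the singular values of $R$ can be written as $e^{-\tilde L_j-u_j}$, with $|u_j|\le C$ and $\sum_ju_j=0$. Weyl's theorem~\cite{weyl} states that the log-moduli of the eigenvalues of an invertible matrix are majorized by the logarithms of its singular values. Therefore
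\begin{align}
\sum_iL_{bi}^2&\le\sum_j(\tilde L_j+u_j)^2\nonumber\\
&\le\sum_j\tilde L_j^2+C\Bigl(1+\max_{j,k}|L_j-L_k|\Bigr).
\end{align}
Taking expectations gives
\begin{equation}\label{eq:second}
\frac1\ell\sum_iE[L_{bi}^2]\le E[L_b^2]+C(1+g).
\end{equation}
By induction, all these moments are finite.

By~\eqref{eq:CB}, \eqref{eq:minors} and the choice of $i_*$, we have $R_{i_*i_*}\ge\Delta\max\{\tilde\lambda_{j_1},\tilde\lambda_{j_2}\}/C$. With~\eqref{eq:floor1} this yields
\begin{equation}
m_{bi_*}\le E[\min\{L_1,L_2\}]+C=m_b-g/2+C .
\end{equation}
On the other hand, $\sum_iL_{bi}=\sum_j\tilde L_j$, so the average of the $m_{bi}$ is at least $m_b\ge0$. Hence
\begin{equation}\label{eq:means}
\frac1\ell\sum_im_{bi}^2\ge m_b^2+\frac1\ell(g/2-C)_+^2 .
\end{equation}
Subtract~\eqref{eq:means} from twice~\eqref{eq:second}. The resulting error term $2C(1+g)-(g/2-C)_+^2/\ell$ is bounded above, uniformly in $g\ge0$.
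\end{proof}

\begin{lemma}\label{lem:info}
There are numbers $a_b\ge0$, whose average over the words of length $n\ge1$ is at most $Cn^2$, such that
\begin{equation}
D(W_b)\le m_b+2+\log(1+a_b).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: Vector fields.}
Let $i(b)$ be the index of the word $b$. We construct a smooth vector field $V_b$ on $\Omega_b$ with
\begin{equation}\label{eq:field}
V_bU_{i(b)}=\lambda_b,\qquad V_bU_k=0\quad(k<i(b)).
\end{equation}
At the root take $V=\partial_y$. Given $V_b$, let $V_j$ be its copy on block $j$, and put
\begin{equation}
\kappa_j=\tilde\lambda_j/\lambda_j\le1,\quad \tilde V_j=\kappa_jV_j,\quad V_{bi}=\sum_jq_{ij}\tilde V_j .
\end{equation}
This field annihilates the earlier outputs of every block. By~\eqref{eq:RQ}, the derivative of $\Phi(y)$ along it is the $i$-th column of $R$. This proves~\eqref{eq:field}.

Let $F=\prod_kf(Y_k|X_k)$ and define
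\begin{equation}
w_b=V_b\log\lambda_b,\qquad \xi_b=\dv V_b+V_b\log F .
\end{equation}
We write $w_j$ and $\xi_j$ for their copies on block $j$.

\emph{Step 2: Polynomial bounds on $w_b$ and $\xi_b$.}
Regard $R$ and $Q$ as functions of $y$ and of $t_j=\log\tilde\lambda_j$. For $|S|=i$, the minor of $Q$ with rows $1,\dots,i$ and columns $S$ is
\begin{equation}
Q_S=\frac{M_S\prod_{j\in S}e^{t_j}}{R_{11}\cdots R_{ii}},\qquad |Q_S|\le1 .
\end{equation}
By~\eqref{eq:minors} and~\eqref{eq:CB}, the derivatives of $\log R_{ii}$ and of $Q_S$ are $O(1/\Delta)$ in $y$ and $O(1)$ in $t$, uniformly in $t$. The same holds for $q_{ij}$, because orthonormality of the rows gives
\[
q_{ij}=\sum_{|S|=i,\ S\ni j}\pm\,Q_SQ_{S\setminus\{j\}} .
\]
Differentiating~\eqref{eq:CB} and using the Cauchy--Binet formula for $Q$, we also get
\begin{equation}
\partial_{t_j}\log(R_{11}\cdots R_{ii})=\sum_{|S|=i,\ S\ni j}Q_S^2=\sum_{k\le i}q_{kj}^2 .
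\end{equation}
Thus $\partial_{t_j}\log R_{ii}=q_{ij}^2$.

Next, $\tilde V_jy_k=\tilde\lambda_j\mathbb I\{j=k\}$, where $\tilde\lambda_j\le\Delta$. Also $dt_k=\kappa_k\,d\log\lambda_k-(1-\kappa_k)\,dK$. Hence
\begin{equation}
\tilde V_jt_k=\kappa_j^2w_j\mathbb I\{j=k\}+O(1).
\end{equation}
The chain rule now gives
\begin{equation}
w_{bi}=\sum_jq_{ij}^3\kappa_j^2w_j+O(1).
\end{equation}
Since $\sum_j|q_{ij}|^3\le1$, it follows that $|w_b|\le Cn$ at depth $n$.

Consequently, both $\tilde V_jq_{ij}$ and $V_j\kappa_j=\tilde V_jt_j-\kappa_jw_j$ are $O(n+1)$. By the product rule,
\begin{equation}
\xi_{bi}=\sum_jq_{ij}\kappa_j\xi_j+O(n+1).
\end{equation}
The matrix $(q_{ij}\kappa_j)$ is a Euclidean contraction. So $(N^{-1}\sum_bE[\xi_b^2])^{1/2}$ increases by at most $C(n+1)$ from depth $n$ to depth $n+1$. It is finite at the root by the Fisher information assumption. Therefore
\begin{equation}\label{eq:poly}
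\frac1N\sum_bE\bigl[|\xi_b|+|w_b|\bigr]\le Cn^2,\qquad n\ge1 .
\end{equation}

\emph{Step 3: Integration by parts.}
Fix $b$, drop it from the notation, and write $i=i(b)$. Let $\zeta$ be independent of the source, with a smooth density $\rho$ supported in $[-1,1]$. Put $T=L+\zeta$, and let $p_t(u^i)$ be the joint density of $(T,U^i)$ given $X^N$. For a smooth function $\varphi$ on $\T^i$, property~\eqref{eq:field} gives
\begin{align}
\int p_t\,\partial_i\varphi
&=\int_{\Omega}F\rho(t-L)\,e^L\,V\bigl(\varphi(U^i)\bigr)\nonumber\\
&=-\int_{\Omega}\varphi(U^i)\,Fe^L\bigl[(\xi-w)\rho(t-L)\nonumber\\
&\hspace{1.25in}+w\rho'(t-L)\bigr].\label{eq:parts}
\end{align}

To see that there is no boundary term, let $H$ be the sum of $K$ over the applications of $\Phi$ that enter the construction of $\lambda_b$. Its sublevel sets are compact subsets of $\Omega$. On the blocks feeding any one of these applications, $V$ is a combination of the corresponding fields $\tilde V_j$ with coefficients in $[-1,1]$. Hence $VH$ is bounded, by~\eqref{eq:minors}. Insert a smooth cutoff function of $H/h$ and let $h\to\infty$. The extra term is $O(1/h)$, because $e^L\le e^{t+1}$ on the support of the integrand.

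Equation~\eqref{eq:parts} shows that $p_t$ has an integrable weak derivative in $u_i$. Multiply the resulting bound on $\|\partial_ip_t\|_1$ by $e^{-t}$, integrate over $t$, and average over $X^N$. If $f_*$ is the conditional density of $U_i$ given $(X^N,U^{i-1},T)$, we obtain
\begin{equation}
a_b:=E\bigl[e^{-T}\|f_*'\|_1\bigr]\le CE\bigl[|\xi|+|w|\bigr].
\end{equation}
By~\eqref{eq:poly}, these numbers have the required average. Finally, $f_*$ is a probability density on $\T$ and $T\ge-1$, so
\begin{equation}
\sup f_*\le1+\|f_*'\|_1\le e^{T+1}\bigl(1+e^{-T}\|f_*'\|_1\bigr).
\end{equation}
Conditioning on $T$ cannot decrease $D$, so $D(W_b)\le E[\log\sup f_*]$. Since $E[T]\le m_b+1$, Jensen's inequality completes the proof.
\end{proof}

\section{Examples}
The simulations in~\cite{sgkw} use a uniform input $X$ and additive noise with density $1+0.98\cos(2\pi\theta)$. The output is uniform and the Fisher information is finite. Pinsker's inequality gives $I_0\ge\frac12(1.96/\pi)^2>0.19$, so Theorem~\ref{thm:analytic} applies at the threshold $\epsilon=0.05$ used there. The informative fraction is therefore not $O(1/\log N)$, under Ar\i kan's kernel or under any other real-analytic kernel. This includes all unimodular integer matrices, and all finite compositions of these with additive coupling layers given by trigonometric polynomials.

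The lower bound in~\cite{sgkw} uses a source that is uniform on $[0,1/2]$. Theorem~\ref{thm:threshold}(b) extends that bound to all sources satisfying~\eqref{eq:standing} and all bi-Lipschitz kernels.

Both examples polarize at polynomial speed under $\Phi_{32}$. For that kernel $D(W_1)\le D(W)/4$, so by~\eqref{eq:conserve} we may take $s=1/2$ and $\theta=(1+\sqrt7)/2<2^{0.87}$ in~\eqref{eq:moment}. This gives
\begin{equation}
\nu_n(\epsilon)\le\sqrt{I_0/\epsilon}\;N^{-0.13}
\end{equation}
at every block length.

Speed has a cost in precision. If only $O(N^\delta)$ indices exceed a fixed $\epsilon<I_0$, then by~\eqref{eq:conserve} one of them carries $\Omega(N^{1-\delta})$ nats. Whether some fast fixed kernel admits efficient successive cancellation is open. So is the best exponent $\gamma$ at a given H\"older exponent, since the two parts of Theorem~\ref{thm:threshold} agree only on where polynomial speed becomes impossible. We also do not know whether a smooth kernel that is not analytic can beat the rate in Theorem~\ref{thm:analytic}.

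\end{document}
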